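# The Optimal Depth–Rank Trade-off for Polynomial FFT Principal Parts of Planar Dirichlet-to-Neumann Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal-part neural operators evaluate one piece of a Dirichlet-to-Neumann (DtN) map by FFT and approximate the rest with rank $r$. We determine how much this improves when the FFT pathway has $L$ layers and sees the geometry. For the interior Laplace problem on smooth planar curves with uniform $C^n$ and chord-arc bounds, $n\ge3$, the optimal worst-case error in the $L^2$ operator norm is

$$r^{\,1-(2^L-1)(n-1)+o(1)}.$$

Here the pathway is a polynomial circuit in which derivatives do not count as layers. Its weights are polynomially bounded and depend on the Fourier modes of the curve up to frequency $r$. Beyond that frequency, its coefficient functions have no modes and its multipliers satisfy a Mikhlin condition. The rank-$r$ correction may depend arbitrarily on the curve. An explicit circuit of fixed size attains the rate, and width polynomial in $r$ cannot improve it. The rate comes from an exact result: the $m$th term of the shape expansion of the DtN map needs precisely $\lfloor\log_2(m+1)\rfloor+1$ layers of such multipliers.

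## 1 Introduction

The DtN map returns the boundary flux of a harmonic function from its boundary values. Free-boundary computations and shape optimization apply it on many different curves, which makes fast surrogates attractive. For a parameterized planar curve $X$, it splits as

$$\Lambda_X=|D|+\mathcal R_X, \tag{1}$$

where $|D|$ is the Fourier multiplier $|k|$. The PPDNO architecture of Ling, Ying & Zhou (2026) applies $|D|$ by FFT and learns a rank-$r$ approximation of $\mathcal R_X$. They prove the rate $r^{-m}$ for a remainder with a $C^m$ kernel. For a $C^n$ curve, their kernel estimates allow at most $m=n-3$.

In that design the FFT pathway has one layer and ignores the curve, so all fine-scale geometry must pass through the low-rank branch. We ask how much of this work a deeper FFT pathway can take over. The classical expansion of Craig & Sulem (1993) suggests a linear gain, because its recursion adds one nested multiplier for each order in the shape.

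The gain is in fact exponential in the number of layers. Our contributions are the following, all for the interior Laplace problem and the circuits of Section 4.1.

First, we compute the exact depth of every term of the shape expansion about the circle (Theorem 5.1). It follows that $L$ layers reach error $O(\varepsilon^{2^L-1})$ on perturbations of size $\varepsilon$. No network with $L$ layers of Mikhlin multipliers and smooth activations reaches a higher order (Corollary 5.2).

Second, we construct a depth-$L$ principal part whose remainder has rank-$r$ error $r^{-\alpha_L}$ up to logarithms, where

$$\alpha_L=(2^L-1)(n-1)-1 \tag{2}$$

(Theorem 5.3). The curves need not be close to a circle.

Third, we prove that $\alpha_L$ is optimal for polynomial circuits of polynomial width whose weights are generated from the low modes of the curve (Theorem 5.4).

## 2 Related Work

**Learning Boundary Operators.** Choi, Han & Lim (2026) approximate Neumann–Poincaré operators in operator norm by DeepONets and by Fourier neural operators (FNOs; Li et al., 2021). Their matching lower bound comes from Fourier truncation and does not depend on depth. Kow et al. (2026) emulate a Picard iteration to approximate the conductivity-to-DtN map with depth logarithmic in the inverse error. Our layers act on all frequencies, as $|D|$ does in (1), and this is why depth changes the rank exponent.

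**Shape Expansions and Conformal Mapping.** Analytic dependence of the DtN map on the boundary is classical (Coifman & Meyer, 1985). The recursion in Lemma A.2 is that of Craig & Sulem (1993), written for a parameterized closed curve. Quadratic convergence by means of Hilbert transforms is known from the conformal mapping iteration of Wegmann (1978), which is the closest precedent for our upper bound. We know of no earlier lower bound on the number of nested transforms.

**Circuit Depth.** Our depth reduction uses the identity of Baxter (1960), which for the Hilbert transform is that of Cotlar (1955). It splits an expression in the middle, as Brent (1974) does for arithmetic formulas. Our lower bound takes repeated differences across subset-sum hyperplanes along a binary tree. Tree-indexed differences of piecewise constant functions on this arrangement appear in Liu, Norledge & Ocneanu (2019). We use a multiscale version that applies to general Mikhlin symbols and survives low-rank corrections.

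## 3 Background

### 3.1 Dirichlet-to-Neumann Maps

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $D=-i\partial_s$. We normalize $L^2(\mathbb T)$ so that the functions $e_k(s)=e^{iks}$ are orthonormal, and write $\|\cdot\|$ for its norm and operator norm. Let $P$, $Q$ and $\Pi_r$ project onto the modes $k\ge0$, $k<0$ and $|k|\le r$.

Fix an integer $n\ge3$ and constants $M_0>1>c_0>0$. The class $\mathcal A_n$ consists of the counterclockwise $C^\infty$ curves $X:\mathbb T\to\mathbb C$ with

$$\max_{0\le j\le n}\|X^{(j)}\|_\infty\le M_0,\qquad |X(s)-X(t)|\ge c_0|e^{is}-e^{it}|.$$

No bound is imposed on higher derivatives. If $u$ is harmonic in the enclosed domain $\Omega_X$ and $u\circ X=f$, we set

$$\Lambda_Xf=|X'|\,(\partial_{\boldsymbol n}u)\circ X.$$

### 3.2 Boundary Integral Equations

Let $\mathcal K$ and $\mathcal W_1$ be the integral operators with kernels

$$\frac1{2\pi}\partial_t\arg\big(X(t)-X(s)\big),\qquad -\frac1{2\pi}\partial_s\partial_t\log\left|\frac{X(s)-X(t)}{e^{is}-e^{it}}\right|$$

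with respect to $dt$. On an embedded $C^2$ curve, $I+2\mathcal K$ is invertible on $L^2$, and $u$ is the double-layer potential with density $2(I+2\mathcal K)^{-1}f$ (Kress, 1989, Ch. 6). On a smooth curve this gives (Ling et al., 2026, Section 4.1)

$$\mathcal R_X=2\mathcal W_1-(2|D|+4\mathcal W_1)\,\mathcal K(I+2\mathcal K)^{-1}. \tag{3}$$

The closure of $\mathcal A_n$ in $C^2$ is compact, and $\mathcal K$ is continuous on it. The inverses are therefore uniformly bounded, so

$$|u(x)|\le C\|f\|/\operatorname{dist}(x,\partial\Omega_X)\qquad(X\in\mathcal A_n). \tag{4}$$

For smooth $g:\mathbb T\to\mathbb C$, the *shape expansion* is

$$\Lambda_{e_1(1+\varepsilon g)}=\sum_{m\ge0}\varepsilon^m\Lambda_m(g),\qquad \Lambda_0=|D|. \tag{5}$$

It converges for small real $\varepsilon$ (Lemma A.1).

## 4 Proposed Method

### 4.1 Principal Parts of Depth $L$

A *circuit* is a finite expression in the inputs $X,\bar X,f$ and in fixed smooth *coefficient functions* on $\mathbb T$. It is built from sums, products, the derivative $D$ and Fourier multipliers $\mu(D)$. Each term of the expanded expression contains $f$ exactly once. The *depth* is the largest number of multipliers on a path from an input to the output. Derivatives are local and are not counted.

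For some cutoff $r\ge1$, order $p\ge0$ and constants $C_j$, every multiplier satisfies the Mikhlin condition

$$|\mu(k)|\le C_0(r+|k|)^p\quad(k\in\mathbb Z),\qquad |\mu^{(j)}(\xi)|\le C_j|\xi|^{p-j}\quad(|\xi|>r,\ j\ge0). \tag{6}$$

The second bound refers to a smooth extension of $\mu$. Examples are $P$, $|D|$, $(1+D^2)^a$ and the finitely supported multipliers of an FNO.

**Definition 4.1 (Depth-$L$ model).** Fix $p$, the constants $C_j$, and a circuit of depth at most $L$ whose multipliers and coefficient functions are left as free *weights*. A depth-$L$ model assigns to each integer $r\ge1$ and each $X\in\mathcal A_n$ an operator $A_{r,X}$ as follows.

1. $A_{r,X}$ is a sum of at most $r^p$ copies of the circuit, each with its own weights.
2. The multipliers satisfy (6). The coefficient functions are trigonometric polynomials of degree at most $r$, bounded by $C_0r^p$.
3. The weights and the number of copies are arbitrary functions of $r$ and $\Pi_rX$.

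The circuit itself receives the whole curve $X$. The error of the model is

$$\mathcal E(r)=\sup_{X\in\mathcal A_n}\ \inf_{\operatorname{rank}B\le r}\|\Lambda_X-A_{r,X}-B\|,$$

where $B$ is bounded on $L^2$ and the norm is computed on smooth data. PPDNO uses the depth-one choice $A_{r,X}=|D|$.

### 4.2 Rebalancing Nested Projections

The term $\Lambda_m(g)$ is a sum of expressions with at most $m+1$ nested copies of $P$. The ranges of $P$ and $Q$ are closed under multiplication. Splitting $a=Pa+Qa$ and using $P(Qa\,Qb)=0$ gives Baxter's identity

$$P(a\,Pb)=Pa\,Pb+P(b\,Qa). \tag{7}$$

A nested expression can therefore be evaluated from both ends at once. For example,

$$P\big(u_3P(u_2Pu_1)\big)=Pu_3\cdot P(u_2Pu_1)+P(u_2\cdot Qu_3\cdot Pu_1)$$

has depth two. In general, $2^L-1$ nested projections fit into depth $L$ (Lemma A.3).

### 4.3 Removing the Coarse Geometry

Let $N=\lfloor r/\log^2r\rfloor$, and let $Z(s)=\Phi(e^{is})$ be a de la Vallée Poussin mean of $X$ with degree between $N-1$ and $N$. For large $r$, the Laurent polynomial $\Phi$ is conformal on a thin ring around the unit circle. We can then write $X=\Phi(e_1(1+g))$ with

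$$g=\sum_{j\ge1}\beta_j\,(X-Z)^j,\qquad \beta_1=\frac1{DZ},\quad \beta_2=-\frac{D(D-1)Z}{2(DZ)^3},\ \dots$$

Our principal part is

$$A_{r,X}=\sum_{m=0}^{2^L-2}\Lambda_m(\tilde g),\qquad \tilde g=\sum_{j=1}^{2^L-2}(\Pi_r\beta_j)(X-Z)^j, \tag{8}$$

with each term rebalanced. The FFT pathway handles the small perturbation $g$, and the low-rank correction handles the effect of $\Phi$. For $L=1$, formula (8) reduces to $|D|$.

## 5 Theoretical Analysis

We first find the depth of each term of (5), and then convert it into rates in the rank. The proofs are in Appendices A–C.

**Theorem 5.1 (Exact depth of the shape expansion).** *For every $m\ge0$, the least depth of a circuit that computes $\Lambda_m(g)f$ from $X=e_1(1+g)$ and $f$, for all trigonometric polynomials $g,f$, is*

$$\lfloor\log_2(m+1)\rfloor+1.$$

*This depth is attained, for all smooth $g,f$, with $P$ as the only multiplier.*

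The theorem also constrains nonpolynomial architectures. A *smooth network* $\mathcal N(X,f)$ is a finite expression in the real channels $\operatorname{Re}X$, $\operatorname{Im}X$ and $f$. It may use $\partial_s$, multipliers that satisfy (6) and preserve real functions, and pointwise $C^\infty$ functions of $s$ and finitely many channels. Depth is counted as before. Linearity in $f$ is not required.

**Corollary 5.2 (Order barrier).** *For every smooth network of depth at most $L\ge1$, there are trigonometric polynomials $g$ and $f$, with $f$ real, such that*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-(2^L-1)}\big\|\Lambda_{X_\varepsilon}f-\mathcal N(X_\varepsilon,f)\big\|>0,\qquad X_\varepsilon=e_1(1+\varepsilon g).$$

*Some smooth network of depth $L$ has error $O(\varepsilon^{2^L-1})$ for all smooth $g$ and smooth real $f$.*

In particular, no finite smooth network represents the DtN map exactly on all curves near the circle, whatever its width.

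**Theorem 5.3 (Rate attained at depth $L$).** *Let $n\ge3$ and $L\ge1$. For large $r$, formula (8) defines a depth-$L$ model with one copy of one circuit, and*

$$\mathcal E(r)\le C\,r^{-\alpha_L}(\log r)^{2\alpha_L+2^L-1},$$

*where $C$ depends only on $n,L,M_0,c_0$.*

The number of projections in (8) depends only on $L$. All derivatives can be moved onto the inputs and coefficient functions, so computing them spectrally would add one layer in total.

**Theorem 5.4 (Matching lower bound).** *Let $n\ge3$ and $L\ge1$. For every depth-$L$ model and every $\delta>0$,*

$$\mathcal E(r)\ge r^{-\alpha_L-\delta}\qquad\text{for all sufficiently large }r.$$

*This remains true if multipliers supported in $|k|\le r$ are not counted in the depth.*

Thus neither polynomial width nor additional band-limited layers can replace one full-band layer.

Table 1: Optimal exponents by depth.

| Depth $L$ | 1 | 2 | 3 | 4 |
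|---|---|---|---|---|
| Order in $\varepsilon$ | 1 | 3 | 7 | 15 |
| Rank exponent $\alpha_L$ | $n-2$ | $3n-4$ | $7n-8$ | $15n-16$ |
| Rank exponent for $n=4$ | 2 | 8 | 20 | 44 |

The lower bounds share one mechanism. When the inputs are exponentials, each multiplier sees the sum of a subset of their frequencies. Within one term of a circuit, any two such subsets are nested or disjoint. The symbol of $\Lambda_m$ has kinks where subset sums vanish, and we test it for one kink at every split of a balanced binary tree. A term can reproduce all these kinks only if its subsets include a whole branch of the tree.

## 6 Conclusion

The decomposition (1) is the first member of a hierarchy. In the model of Definition 4.1, each further FFT layer slightly more than doubles the rank exponent, and no larger gain is possible.

The results concern approximation in exact arithmetic, and we report no experiments or training guarantees. Shape expansions suffer from cancellation in floating point (Wilkening & Vasan, 2014), which we do not address. The range of the correction in Theorem 5.3 depends on the curve, whereas PPDNO uses a fixed trunk. Theorem 5.4 covers both choices. Lower bounds for nonsmooth activations, for multipliers without condition (6), and for weights that depend on the whole curve remain open.

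## A The Shape Expansion

### A.1 Size of the Terms

For $N\ge3$, define the submultiplicative norm

$$|g|_N=\sum_{j=0}^3\frac{\|g^{(j)}\|_\infty}{j!\,N^j}.$$

**Lemma A.1 (Convergence).** *There are absolute constants $C,C_*$ with the following property. For smooth $g$, put $\nu(g)=C_*N\log N\,|g|_N$. Then (5) holds for real $\varepsilon$ with $|\varepsilon|\nu(g)<1$, and*

$$\|\Lambda_m(g)\|\le CN\nu(g)^m\qquad(m\ge1).$$

*Proof.* Put $h=e_1g$ and $\eta=N|g|_N$, so that $\|h^{(j)}\|_\infty\le C\eta N^{j-1}$ for $j\le3$. Let

$$q(s,t)=\frac{h(s)-h(t)}{e^{is}-e^{it}},$$

and let $d$ be the distance from $s$ to $t$ on $\mathbb T$. For $a,b\in\{0,1\}$ we have

$$|\partial_s^a\partial_t^bq|\le\frac{C\eta N^{a+b}}{1+Nd}. \tag{9}$$

For $d\le1/N$, this follows by differentiating

$$q=\frac{s-t}{e^{is}-e^{it}}\int_0^1h'(t+\tau(s-t))\,d\tau.$$

For $d>1/N$, the quotient rule gives terms of size $\|h\|_\infty d^{-1-a-b}$ and, when $a+b\ge1$, of size $\|h'\|_\infty d^{-a-b}$. Both satisfy (9).

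Set $\ell_\pm=\log(1+\varepsilon q)\pm\log(1+\varepsilon\bar q)$ for complex $\varepsilon$ with $|\varepsilon|\nu(g)<1$. If $C_*$ is large, then $|\varepsilon q|\le1/2$, and $\ell_\pm$ satisfies (9) with $\eta$ replaced by $|\varepsilon|\eta$.

For real $\varepsilon$ in this disk, the curve $e_1(1+\varepsilon g)$ is embedded and counterclockwise. Let $\mathcal K_0=\frac12\Pi_0$ be the operator $\mathcal K$ of the circle. The kernels of $\mathcal K-\mathcal K_0$ and $\mathcal W_1$ are

$$\frac{\partial_t\ell_-}{4\pi i}\qquad\text{and}\qquad-\frac{\partial_s\partial_t\ell_+}{4\pi}.$$

These formulas extend both operators holomorphically in $\varepsilon$. Since $\int_{\mathbb T}N(1+Nd)^{-1}dt\le C\log N$, Schur's test gives, for large $C_*$,

$$\|\mathcal K-\mathcal K_0\|\le\tfrac14,\qquad \|D\mathcal K\|+\|\mathcal W_1\|\le CN.$$

As $\|(I+2\mathcal K_0)^{-1}\|=1$, the right side of (3) is holomorphic and bounded by $CN$ on the disk. It vanishes at $\varepsilon=0$. Cauchy's estimates finish the proof. □

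### A.2 Structure of the Terms

A *word of length $w$* is an operator $E_wPE_{w-1}\cdots PE_0$ with $w$ copies of $P$. Each $E_j$ is a differential operator whose coefficients are polynomials in $g,\bar g$ and their derivatives.

**Lemma A.2 (Leading word).** *The operator $\Lambda_m(g)$ is a homogeneous polynomial of degree $m$ in $(g,\bar g)$, and*

$$\Lambda_m(g)=2(-1)^mDP\big((g+\bar g)DP\big)^m+\text{a finite sum of words of length at most }m. \tag{10}$$

*Proof.* For $k\ge0$, the Cauchy–Riemann equations give $\Lambda_XX^k=D(X^k)$ and $\Lambda_X\bar X^k=-D(\bar X^k)$. Define

$$T_j^\pm=g^j\binom Dj P\pm\bar g^{\,j}\binom{-D}jQ.$$

Insert $X=e_1(1+\varepsilon g)$ and compare coefficients of $\varepsilon^m$. This yields

$$\Lambda_m=DT_m^--\sum_{j=1}^m\Lambda_{m-j}T_j^+$$

on every $e_k$, and hence on smooth functions. Each $T_j^\pm$ is a sum of words of length at most one. Moreover,

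$$\Lambda_0=2DP-D,\qquad T_1^+=(g+\bar g)DP-\bar gD.$$

The claim follows by induction, because only $-\Lambda_{m-1}T_1^+$ contributes a word of length $m+1$. □

**Lemma A.3 (Rebalancing).** *A word of length $w\ge1$ is computed by a circuit of depth at most $\lfloor\log_2w\rfloor+1$ whose only multiplier is $P$.*

*Proof.* By the Leibniz rule and $DP=PD$, a word applied to $f$ is a sum of terms $u_{w+1}I_w$, where

$$I_0=1,\qquad I_j=P(u_jI_{j-1}),$$

and each $u_j$ has depth zero. Let $b(w)$ be the number of binary digits of $w$. Thus $b(0)=0$ and $b(w)=b(\lfloor w/2\rfloor)+1$ for $w\ge1$. We show by strong induction that any such $I_w$ can be computed in depth $b(w)$.

Put $a_w=u_w$ and $a_{j-1}=u_{j-1}Qa_j$. For $j\ge2$, identity (7) gives

$$P(a_jI_{j-1})=Pa_j\cdot I_{j-1}+P(a_{j-1}I_{j-2}).$$

With $c=\lceil w/2\rceil$, it follows that

$$I_w=P(a_cI_{c-1})+\sum_{j=c+1}^wPa_j\cdot I_{j-1}.$$

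Expand $Q=I-P$. Then $a_c$ and $I_{c-1}$ are sums of nested expressions of length at most $\lfloor w/2\rfloor$, multiplied by factors of depth zero. The first term therefore needs depth at most $b(\lfloor w/2\rfloor)+1$. Every factor in the sum has length less than $w$, so it needs depth at most $b(w)$. Each $u_j$ still occurs once in each term, so $f$ does too. □

Since $g=e_{-1}X-1$ has depth zero, Lemmas A.2 and A.3 prove the upper bound in Theorem 5.1.

## B Proof of Theorem 5.3

Throughout this appendix, $r$ is large, $N=\lfloor r/\log^2r\rfloor$ and $m_*=2^L-1$. Constants are uniform over $\mathcal A_n$. The notation $O(r^{-\infty})$ means $O(r^{-A})$ for every $A$.

### B.1 Straightening the Curve

Jackson's theorem for de la Vallée Poussin means gives $\|(X-Z)^{(j)}\|_\infty\le CN^{j-n}$ for $0\le j\le n$. In particular,

$$|X-Z|_N\le CN^{-n}. \tag{11}$$

The Laurent polynomials $\Phi'$ and $\Phi''$ have degree at most $N+2$ and are uniformly bounded on the unit circle. By the maximum principle, they are uniformly bounded for $\big||\zeta|-1\big|\le2/N$. We claim that

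$$|\Phi(\zeta)-\Phi(\zeta')|\ge c|\zeta-\zeta'|\qquad\text{on }\mathbb A=\{\zeta:\big||\zeta|-1\big|<1/N\}. \tag{12}$$

On the unit circle this holds with constant $c_0/2$, because $\|(X-Z)'\|_\infty\to0$. If $|\zeta-\zeta'|\ge C'/N$ with $C'$ large, compare the two points with their radial projections. If $|\zeta-\zeta'|<C'/N$, the segment between them lies in the wider ring. There $|\Phi'|\ge c_0/3$, and Taylor's formula gives (12).

For a small constant $a>0$, it follows that

$$\Psi(s,y)=e^{-is}\Phi^{-1}\big(\Phi(e^{is})+y\big)-1$$

is holomorphic for $|\operatorname{Im}s|<a/N$ and $|y|<a/N$, with $|\Psi|\le C|y|$. Write $\Psi=\sum_{j\ge1}\beta_j(s)y^j$. Cauchy's estimates give $|\beta_j|\le C(N/a)^{j-1}$ on the strip, and the same bound for $|\beta_j|_N$. The Fourier coefficients of $\beta_j$ gain a factor $e^{-a|k|/N}$. Since $r/N\ge\log^2r$, we have $|\beta_j-\Pi_r\beta_j|_N=O(r^{-\infty})$ for each fixed $j$.

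Set $g(s)=\Psi(s,X(s)-Z(s))$ and $Y=e_1(1+g)$. Then $g$ is smooth and $\Phi\circ Y=X$. By (11) and submultiplicativity,

$$|g|_N\le CN^{-n},\qquad |g-\tilde g|_N\le CN^{-1-(n-1)m_*}. \tag{13}$$

### B.2 The Coarse Geometry Has Low Rank

**Lemma B.1.** *There is a bounded operator $B$ of rank at most $r$ with $\|\Lambda_X-\Lambda_Y-B\|=O(r^{-\infty})$.*

*Proof.* By (13), the curve $Y$ is $C^1$-close to the unit circle and satisfies $\big||Y|-1\big|<1/(8N)$. Let $U$ be the region between $Y$ and the circle $|\zeta|=1-1/N$. The map $\Phi$ is injective on $\mathbb A$ and preserves orientation. Hence the connected set $\Phi(U)$ avoids the curve $X$ and lies in $\Omega_X$.

Let $u$ be the harmonic extension of a smooth $f$, and put $v=u\circ\Phi$ on $U$. By conformality,

$$v\circ Y=f,\qquad |Y'|(\partial_{\boldsymbol n}v)\circ Y=\Lambda_Xf.$$

Let $\rho_1=1-1/(2N)$ and $\rho_2=1-1/(4N)$. By (4) and (12), $|v|\le CN\|f\|$ on the circles with these radii.

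For $k\ne0$, the $k$th Fourier coefficient of $v$ on $|\zeta|=\rho$ has the form $v_k(\rho)=a_k\rho^{|k|}+b_k\rho^{-|k|}$. The zero mode has no logarithmic term, because the total flux vanishes. From

$$b_k\rho_1^{-|k|}\big(1-(\rho_1/\rho_2)^{2|k|}\big)=v_k(\rho_1)-(\rho_1/\rho_2)^{|k|}v_k(\rho_2),$$

the linear functionals $b_k=b_k(f)$ satisfy $|b_k|\le CN^2\rho_1^{|k|}\|f\|$.

Put $\psi_k(\zeta)=|\zeta|^{-|k|}e^{ik\arg\zeta}$. The function $v-\sum_{k\ne0}b_k\psi_k$ extends harmonically to the whole interior of $Y$. Therefore

$$\Lambda_Xf-\Lambda_Yf=\sum_{k\ne0}b_k(f)\chi_k,\qquad \chi_k=|Y'|(\partial_{\boldsymbol n}\psi_k)\circ Y-\Lambda_Y(\psi_k\circ Y).$$

Lemma A.1 gives $\|\mathcal R_Y\|\le CN$. Since $|Y|\ge\rho_2$, we obtain $\|\chi_k\|\le C(N+|k|)\rho_2^{-|k|}$. Let $B$ be the sum over $0<|k|\le r/2$. As $\rho_1/\rho_2\le1-1/(4N)$, the remaining terms have total norm $O(r^{-\infty})$. □

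### B.3 The Error Bound

The upper bound in Theorem 5.1 shows that (8) has depth at most $L$. Its coefficient functions are constants, $Z$, the $\Pi_r\beta_j$, and their conjugates. They have degree at most $r$, are polynomially bounded, and are determined by $r$ and $\Pi_rX$. Thus (8) is a depth-$L$ model.

Put $\eta=N^{1-n}\log N$. By (13), $\nu(g)\le C\eta$ and $\nu(g-\tilde g)\le C\eta^{m_*}$. Lemma A.1 gives

$$\Lambda_Y-A_{r,X}=\sum_{m\ge m_*}\Lambda_m(g)+\sum_{m=1}^{m_*-1}\big(\Lambda_m(g)-\Lambda_m(\tilde g)\big).$$

The first sum has norm at most $CN\eta^{m_*}$. Polarizing the homogeneous polynomial $\Lambda_m$ gives

$$\|\Lambda_m(g)-\Lambda_m(\tilde g)\|\le C(m)\,N\,\nu(g-\tilde g)\big(\nu(g)+\nu(\tilde g)\big)^{m-1},$$

so the second sum obeys the same bound. Together with Lemma B.1, this yields

$$\mathcal E(r)\le CN^{-\alpha_L}(\log N)^{m_*}.$$

Substituting the value of $N$ proves the theorem. □

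## C Proofs of the Lower Bounds

### C.1 A Test Built on a Binary Tree

Fix $m\ge0$ and put $w=m+1$. Split the interval $\{0,\dots,m\}$ recursively into two intervals of nearly equal size, down to singletons. Every leaf of the resulting tree has distance at least $\lfloor\log_2w\rfloor$ from the root. Number the internal nodes $V_1,\dots,V_m$ so that parents precede their children.

Each gap between consecutive indices $x$ and $x+1$ separates the children of exactly one node $V_j$. Give this gap the label $\gamma(x)=j$, and put $\gamma(m)=0$. Define frequencies $\xi_0,\dots,\xi_m$ from coordinates $t_0,\dots,t_m$ by

$$\xi_0+\dots+\xi_x=t_{\gamma(x)}\qquad(0\le x\le m).$$

For nonempty $S\subseteq\{0,\dots,m\}$, the sum $\xi_S=\sum_{x\in S}\xi_x$ is a nonzero combination of the $t_j$ with coefficients in $\{0,\pm1\}$. For $j\ge1$, the coordinate $t_j$ occurs exactly when $S$ contains just one of the two indices next to gap $j$. The *level* of $S$ is the largest $j$ for which $t_j$ occurs.

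A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma C.1 (All levels force a long chain).** *A laminar family with a set of every level $0,\dots,m$ contains a chain of $\lfloor\log_2w\rfloor+1$ distinct nonempty sets.*

*Proof.* The only set of level $0$ is the root, so the root belongs to the family. Suppose that $V_j$ belongs to it, and let $S$ be a member of level $j$.

All gaps inside the children of $V_j$ have labels larger than $j$. Hence $S$ contains one child and is disjoint from the other. Since $S$ meets $V_j$ without containing it, laminarity gives $S\subseteq V_j$. Thus $S$ is a child of $V_j$. Repeating the argument, we descend to a leaf. □

Let $K\ge2$, $r\ge1$ and $\lambda$ be integers, with $\lambda$ large. In this appendix, put

$$N_j=r\lambda^{j+1}\quad(0\le j\le m),\qquad N=r\lambda^{w+1}.$$

Let $\xi(l)$ be the frequency vector with coordinates $t_j=(1-2l_j)N_j$. Define the iterated difference

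$$\Theta[\phi]=\sum_{l\in\{0,\dots,K\}^w}\ \prod_{j=0}^m(-1)^{l_j}\binom K{l_j}\ \phi(\xi(l)).$$

We call the points $\xi(l)$ in this sum the *stencil*.

A *shift* is an integer of modulus at most a fixed multiple of $r$. Below, constants and the threshold for $\lambda$ may depend on that multiple, on $K$, on $m$, on the circuit and on the constants in (6). They never depend on $r$ or $\lambda$.

If $S$ has level $i$ and $\zeta$ is a shift, then for large $\lambda$

$$\xi_S+\zeta=N_i\big(\pm(1-2l_i)+O(1/\lambda)\big),\qquad r<N_i/2\le|\xi_S+\zeta|\le N. \tag{14}$$

This holds for all $l\in[0,K]^w$ such that $l_i$ is an integer, since $1-2l_i$ is then odd.

A *ridge product of size $d$* is a function

$$\phi(\xi)=q(\xi)\prod_\iota\mu_\iota(\xi_{S_\iota}+\zeta_\iota). \tag{15}$$

Here there are at most $d$ multipliers $\mu_\iota$, each satisfying (6), the sets $S_\iota$ are nonempty, and the $\zeta_\iota$ are shifts. The polynomial $q$ is a product of at most $d$ factors $\xi_S+\zeta$, in which $S$ may be empty.

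**Lemma C.2 (A missing level).** *Let $K>d$. If some level $j$ is absent from the sets $S_\iota$ in (15), then*

$$|\Theta[\phi]|\le CN^{d(p+1)}\lambda^{d-K}.$$

*If, in addition, every multiplier is $P$, then $\Theta[\phi]=0$.*

*Proof.* Fix integer values of $l_i$ for $i\ne j$, and let $l_j$ vary over $[0,K]$. A multiplier factor of level less than $j$ is constant and of size $O(N^p)$. For a factor of level greater than $j$, (6) and (14) bound the $k$th derivative in $l_j$ by $CN^p\lambda^{-k}$.

The polynomial $q$ has degree at most $d$ in $l_j$, and all its derivatives are $O(N^d)$. In the $K$th derivative of $\phi$, at least $K-d$ derivatives fall on multiplier factors. That derivative is therefore $O(N^{d(p+1)}\lambda^{d-K})$, and so is the $K$th difference. Summing over the other $l_i$ proves the bound.

If every multiplier is $P$, then all multiplier factors are constant in $l_j$ by (14). The $K$th difference then vanishes. □

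### C.2 Applying the Test

We use the inputs

$$g=\sum_{x=1}^mz_xe_{\xi_x},\qquad X=e_1(1+g),\qquad f=e_{\xi_0+a},$$

where $a$ is a shift. Recall that $\xi_0+\dots+\xi_m=t_0$. For a polynomial in $(z,\bar z)$, let $[z]$ denote the coefficient of $z_1\cdots z_m$. Translation invariance of (10) gives

$$[z]\,\Lambda_m(g)f=\sigma_a(\xi)\,e_{t_0+a}$$

for a scalar symbol $\sigma_a$.

**Lemma C.3 (The test detects $\Lambda_m$).** *If $K$ is large in terms of $m$, and $\lambda$ is large, then $|\Theta[\sigma_a]|\ge N_0\cdots N_m\ge r^w$.*

*Proof.* The shorter words in (10) give ridge products with at most $m$ copies of $P$. Each misses one of the $m+1$ levels, so $\Theta$ annihilates it. The leading word gives

$$2(-1)^m\sum\ \prod_{i=0}^m(\xi_{S_i}+a)_+,$$

summed over all chains $\{0\}=S_0\subsetneq\dots\subsetneq S_m=\{0,\dots,m\}$. Chains that miss a level are again annihilated.

For a chain with all levels, (14) shows that the product equals

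$$N_0\cdots N_m\Big(\prod_{j=0}^m\big(\pm(1-2l_j)\big)_++O(1/\lambda)\Big),$$

with signs that depend only on the chain. For either sign,

$$\sum_{l=0}^K(-1)^l\binom Kl\big(\pm(1-2l)\big)_+=1.$$

Indeed, only $l=0$ contributes for the plus sign, and the two choices differ by an affine function of $l$.

Each such product therefore contributes $N_0\cdots N_m(1+O(1/\lambda))$, so there is no cancellation. The chain of initial segments $\{0,\dots,x\}$ has all levels, so at least one product contributes. □

**Lemma C.4 (The test nearly annihilates shallow circuits).** *Let $A$ be a circuit of depth at most $\lfloor\log_2w\rfloor$. Suppose that its weights satisfy item 2 of Definition 4.1 and do not depend on $z$ or $\xi$. For shifts $a,b$, put*

$$\tau_{ba}(\xi)=[z]\,\langle Ae_{\xi_0+a},e_{t_0+b}\rangle.$$

*There is an exponent $\kappa$, depending only on the form of the circuit and on $p$, such that for all large $K$*

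$$|\Theta[\tau_{ba}]|\le CN^\kappa\lambda^{-K}.$$

*Multipliers supported in $|k|\le r$ need not be counted in the depth.*

*Proof.* Distribute all sums, so that $A$ becomes a finite sum of expression trees. Let $d$ bound the number of nodes in each tree. Expand every leaf into exponentials.

A contribution to $[z]$ assigns each index $x\ge1$ to its own $X$-leaf, and the index $0$ to the $f$-leaf. The other $X$- and $\bar X$-leaves carry $e_1$ and $e_{-1}$. Each coefficient function carries one mode $|k|\le r$.

The frequency at any node is then $\xi_S+\zeta$, where $S$ is the set of indices below that node and $\zeta$ is a shift. Pairing with $e_{t_0+b}$ selects the choices whose total shift is $b$. This condition does not involve $\xi$. Hence $\tau_{ba}$ is a linear combination of $O(r^d)$ ridge products of size $d$, with coefficients $O(r^{pd})$ that do not depend on $\xi$. Multipliers with $S=\emptyset$ are included in these coefficients.

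By (14), a term vanishes on the stencil if a multiplier supported in $|k|\le r$ has $S\ne\emptyset$. Discard such terms.

In a remaining term, two nodes with intersecting index sets lie on a common path to the output. The sets $S_\iota$ therefore form a laminar family, and every chain in it has at most $\lfloor\log_2w\rfloor$ members. By Lemma C.1, some level is missing. Lemma C.2 and $r,\lambda\le N$ give the bound. □

### C.3 Proof of Theorem 5.1 and Corollary 5.2

Suppose that a circuit of depth at most $\lfloor\log_2w\rfloor$ computes $\Lambda_m$. Take $r=\lambda$, so that $N=\lambda^{w+2}$. Condition (6) persists when the cutoff increases.

Replace each coefficient function by its projection under $\Pi_r$. On the stencil, this changes $\tau_{00}$ by $O(\lambda^{-\infty})$. Indeed, the coefficient functions are smooth, the multipliers grow polynomially, and the input frequencies are at most $N$. Lemmas C.3 and C.4 now give

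$$1\le|\Theta[\sigma_0]|\le C\lambda^{\kappa(w+2)-K}+O(\lambda^{-\infty}).$$

This is false when $K$ is large and $\lambda\to\infty$. Together with Appendix A, this proves Theorem 5.1. □

For the corollary, let $m=2^L-1$. The error is a smooth $L^2$-valued function of $\varepsilon$ near $0$. If the stated lower limit is zero, then the Taylor coefficients of the error vanish through order $m$. If this happens for all $g$ and $f$, then

$$\Lambda_m(g)f=\frac1{m!}\,\partial_\varepsilon^m\partial_y\,\mathcal N(X_\varepsilon,yf)\Big|_{\varepsilon=y=0}.$$

At $\varepsilon=y=0$, every channel is a fixed smooth function of $s$. By the chain rule, the right side is a circuit of depth at most $L$, with the derivatives of the activations as coefficient functions. It is linear in $f$, so the identity extends to complex $f$. This contradicts Theorem 5.1, which requires depth $L+1$.

Conversely, $\sum_{j=0}^{2^L-2}\Lambda_j$ has depth $L$ and attains the stated order by Lemma A.1. Taking real and imaginary parts turns it into a smooth network. □

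### C.4 Proof of Theorem 5.4

**Parameters.** Let $m=2^L-1$, so that $w=2^L$. Fix $\theta>0$ with $nm(w+1)\theta<\min(\delta,1)$, and put $\lambda=\lceil r^\theta\rceil$. Then

$$r\le N\le Cr^{1+(w+1)\theta}.$$

Choose $K$ so large that Lemmas C.3 and C.4 apply and $r^pN^\kappa\lambda^{-K}=O(r^{-2})$.

Let $d\ge m$ bound the degree of the circuit in $(X,\bar X)$. On polynomials in $(z,\bar z)$ of degree at most $d$, the functional $[z]$ is a fixed linear combination of evaluations at finitely many points of the unit polydisk. Let $K_1$ be the number of these points, and put

$$J=\big(K_1(K+1)^w+1\big)\,r.$$

**Test curves.** For $\xi$ in the stencil and $|z_x|\le1$, take

$$g=\varepsilon\sum_{x=1}^mz_xe_{\xi_x},\qquad X=e_1(1+g),\qquad \varepsilon=cN^{-n}.$$

By (14), every frequency of $X-e_1$ has modulus in $(r,N]$. For a small constant $c$, it follows that $X\in\mathcal A_n$ and $\Pi_rX=e_1$. The model therefore uses the same weights for all these curves. Consequently,

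$$F(z)=\sum_{j=0}^d\Lambda_j(g)-A_{r,X}$$

is a polynomial of degree at most $d$ in $(z,\bar z)$. By Lemma A.1, it differs from $\Lambda_X-A_{r,X}$ by an operator of norm at most

$$\omega=CN(N^{1-n}\log N)^{m+1}=O(r^{-\alpha_L-1}).$$

**Low rank.** We may assume that $\mathcal E(r)$ is finite. Form the $J\times J$ matrices

$$G(\xi)_{ba}=[z]\,\langle F(z)e_{\xi_0+a},e_{t_0+b}\rangle,\qquad 0\le a,b<J.$$

The matrix $\Theta[G]$ is a linear combination, with fixed coefficients, of $K_1(K+1)^w$ blocks of operators $F(z)$. Each block is within $\mathcal E(r)+\omega$ of a matrix of rank at most $r$. Thus $\Theta[G]$ is within $C(\mathcal E(r)+\omega)$ of a matrix of rank less than $J$. Its smallest singular value satisfies

$$s_{\min}(\Theta[G])\le C(\mathcal E(r)+\omega). \tag{16}$$

**Large diagonal.** Among the $\Lambda_j$, only $\Lambda_m$ contributes to $[z]$. Applying Lemma C.4 to each of the at most $r^p$ copies of the circuit gives

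$$\varepsilon^{-m}\,\Theta[G]_{ba}=\Theta[\sigma_a]\,\mathbf 1_{a=b}+O(r^{-2}).$$

Since $J=O(r)$, the error matrix has norm $O(1/r)$. By Lemma C.3,

$$s_{\min}(\Theta[G])\ge\tfrac12\varepsilon^mr^{m+1}\ge c'\,r^{-\alpha_L-nm(w+1)\theta}. \tag{17}$$

By the choice of $\theta$, both $\omega$ and $r^{-\alpha_L-\delta}$ are negligible compared with the right side of (17). Comparing (16) and (17) gives $\mathcal E(r)\ge r^{-\alpha_L-\delta}$ for large $r$. The assertion about band-limited multipliers follows from the last sentence of Lemma C.4. □
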